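# Choosing among Treatment Rules under Budget Constraints: Optimal Rates and the Cost of Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner with a fixed budget has $M$ candidate treatment rules, based for instance on different covariates, and $n$ observations from a randomized experiment with bounded outcomes. We find how much welfare must be lost in choosing among them. We assume that, in a fixed number of continuous covariates, the conditional treatment effect has $s>1$ derivatives and a gradient bounded away from zero near the eligibility threshold, and that their conditional density has $t\ge0$ derivatives and is bounded away from zero. The other covariates and the form of the rules are unrestricted. Let $r=\min\{s,t+1\}$ and $\varepsilon\asymp\log(Mn)/n$, and let $R$ be the regret of the best candidate. At confidence level $1-2/n$, the minimax loss relative to that candidate is of order

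$$\varepsilon^{2r/(2r+1)}+\min\{R^{1/2}\varepsilon^{r/(2r+1)},\ R^{1/4}\varepsilon^{1/2}\}.$$

The exponents do not involve the number of covariates. Given an upper bound on $r$, one selector attains this rate without knowing the density or the shadow price of the budget. By contrast, leave-one-out cross-validation of welfare can lose an amount of order $n^{-2/3}$ even in a correctly specified linear model. If the covariate distribution is known and the effect decreases in one covariate at a known minimum slope, combining two candidates removes the term in $R$.

## 1 Introduction

A program that can subsidize only part of a population needs an eligibility rule, and it must first decide what the rule may depend on. Extra covariates can improve targeting, but they cost money to measure and make the rule harder to learn. Bhattacharya and Dupas (2012, BD hereafter) propose to settle this trade-off by cross-validating welfare. They leave the formal analysis open, and single out the case without parametric restrictions as particularly hard. In this paper we determine the smallest possible cost of such a choice and construct a procedure that attains it.

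The difficulty is that two good rules disagree only about households near the eligibility threshold. Cross-validation compares the rules using those few households, and cannot resolve welfare differences below $n^{-2/3}$. We show that nearby households can be used as well, even when the rules are arbitrary functions of arbitrarily many covariates. It is enough to have smoothness in a few covariates along which the treatment effect crosses the threshold. When the best candidate is nearly optimal, the cost of choosing then falls to $(\log(Mn)/n)^{2r/(2r+1)}$. Up to the logarithm, this has the form of the squared rate that BD obtain for estimating the threshold itself.

Our lower bound matches the upper bound in $n$, in $M$, in the quality of the best candidate and in both smoothness indices. Two consequences follow under the same conditions. First, covariate choice has no first-order cost whenever learning the best rule is harder than a one-dimensional regression. Second, for a uniform design we obtain the minimax regret over every class of cutoff rules with regular polynomial entropy, and over classes in which the relevant covariates are unknown.

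Covariate choice for treatment rules goes back to Manski (2004). Kitagawa and Tetenov (2018) and Athey and Wager (2021) give regret bounds of order $n^{-1/2}$ within a class of rules, and Mbakop and Tabord-Meehan (2021) give oracle inequalities of that order for choosing the class. When the treatment effect has a bounded density and the class contains the first-best rule, Kitagawa and Tetenov obtain the rate $n^{-2/3}$ and show that it is minimax. Lecué (2007) finds the corresponding optimal rate for aggregating classifiers, which has the form of our formula with $r=1$. These are the best bounds we know of for arbitrary lists or classes of rules. Plug-in rules can do better under smoothness, but at rates that deteriorate with the dimension (Audibert and Tsybakov (2007)).

The idea of smoothing to escape the cube-root rate is due to Horowitz (1992, 1993), whose conditions already ask one derivative fewer of the density than of the regression function. It has been developed for sparse linear thresholds by Feng, Ning and Zhao (2022) and for threshold policies by Crippa (2025). These papers treat parametric boundaries without a budget. Relative to them, we allow arbitrary rules, none of which need be correct, and an unknown shadow price. We also show that the smoothness required of the density is necessary. Hall and Kang (2005) found that leave-one-out methods choose classification bandwidths poorly, and Chen and Gao (2025) obtain one-dimensional rates for integrals over level sets.

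Section 2 states the problem and section 3 defines the selector. Section 4 gives the upper and lower bounds. Section 5 applies them to covariate choice and examines cross-validation. Section 6 concludes, and all proofs are in the appendix.

We write $E_n$ for a sample mean and $\Phi$ for the standard normal c.d.f. The letter $C$ denotes positive constants that depend only on the fixed parameters in our conditions. They never depend on $n$, $M$ or the rules.

## 2 Set-up

**The assignment problem:** Let $Y$ be an outcome, $D$ a binary treatment, $X$ the covariates and $\beta(x)$ the conditional average treatment effect. A rule is a measurable function $p$ of $X$ with values in $[0,1]$. Its welfare gain is $\rho(p):=E[\beta(X)p(X)]$. The budget allows a share $c\in(0,1)$ to be treated.

Suppose that the budget binds, so that $\Pr(\beta(X)>\gamma)=c$ for some $\gamma\ge0$. The first-best rule is $p^*:=1\{\beta>\gamma\}$, and $\gamma$ is the shadow price of the budget. For every rule,

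$$\rho(p^*)-\rho(p)=E\big[|\beta-\gamma|\,|p-p^*|\big]+\gamma\,(c-Ep).\tag{1}$$

**The choice problem:** The planner has rules $p_1,\dots,p_M$, with $M\ge2$, obtained independently of the experimental sample. Rule $j$ is meant to treat a known share $c_j\le c$. The gap $c-c_j$ can represent the cost of measuring its covariates. We allow the shares to be met in either of two ways.

**(P)** In the population: $Ep_j=c_j$.

**(S)** In a sample: $p_j$ treats households whose $j$th score exceeds a threshold, with randomization at ties. The scores are fixed functions of $X$. The threshold is set so that $p_j$ treats a share $c_j$ of a separate random sample of $n$ households.

The regret of rule $j$ is

$$R_j:=E\big[|\beta-\gamma|\,|p_j-p^*|\big]+\gamma\,(c-c_j),\qquad R_*:=\min_jR_j.\tag{2}$$

Under (P), this is exactly $\rho(p^*)-\rho(p_j)$. Under (S), it is the same loss with unplanned overspending or underspending valued at the shadow price. Case (S) requires no knowledge of the covariate distribution.

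**Conditions:** Write $X=(W,V)$, where $W\in[0,1]^d$ and $V$ takes values in an arbitrary measurable space. Let $f(w|v)$ be the conditional density of $W$.

A function is *$s$-smooth with constant $\Lambda$* if its derivatives of order below $s$ are bounded by $\Lambda$, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $\Lambda$. A 0-smooth function is simply bounded.

**A0.** The sample $(Y_i,D_i,X_i)$, $i\le n$, is i.i.d., and $D$ is randomized given $X$ with known probability $\pi(X)$. The variable
$$Z:=\frac{DY}{\pi(X)}-\frac{(1-D)Y}{1-\pi(X)},$$
which satisfies $E[Z|X]=\beta(X)$, is bounded in absolute value by a known $B$.

**A1.** For every $v$, $\beta(\cdot,v)$ is $s$-smooth and $f(\cdot|v)$ is $t$-smooth, both with constant $\Lambda$, where $s>1$ and $t\ge0$. Also $1/\Lambda\le f\le\Lambda$.

**A2.** $|\nabla_w\beta(w,v)|\ge1/\Lambda$ whenever $|\beta(w,v)-\gamma|\le1/\Lambda$.

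We set $r:=\min\{s,t+1\}$ if $f$ is unknown, and $r:=s$ if $f$ is known.

Nothing is assumed about dependence on $V$. For example, $W$ may be wealth, with an effect that falls smoothly in wealth for each type of household, while $V$ contains everything else. Alternatively, $W$ may contain all the continuous covariates. Suppose then that $V$ takes finitely many values, that $\beta$ has more than $d$ bounded derivatives and that $\beta(X)$ has a density, as in BD. By Sard's theorem the critical values of $\beta$ form a closed null set. Hence A2 holds, for some $\Lambda$, at almost every binding budget.

## 3 Sample-based rule

We estimate each difference $T_{jk}:=R_k-R_j$ and then hold a tournament. Fix a polynomial degree $m$ and put

$$\varepsilon:=\frac{3\log(Mn)}{n},\qquad J:=\lceil\log_2n\rceil .$$

We assume throughout that $\varepsilon\le1$.

**Smoothing the disagreement:** Let $q:=p_j-p_k$. For $b\in\{1,2^{-1},\dots,2^{-J}\}$, divide $[0,1]^d$ into cubes of side $b$. Let $\Pi_b$ be the orthogonal projection, in $L_2(dw)$ and for each fixed $v$, onto functions that are polynomials of degree at most $m$ in each coordinate on every cube.

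- If $f$ is unknown, put $q_b:=\Pi_bq$ and $\kappa:=(m+1)^{2d}$.
- If $f$ is known, put $q_b:=\Pi_b(qf)/f$ and $\kappa:=\Lambda^2(m+1)^{2d}$.

In both cases add a last level $b=0$, with $q_0:=q$.

**Pricing the budget:** Let
$$\hat\lambda:=E_n[|q|Z]\big/E_n|q|,$$
with $0/0:=0$. This is the estimated effect among households about whom the two rules disagree, and it serves as a crude shadow price. At each level, form

$$\hat T_b:=E_n[q_b(Z-\hat\lambda)]+\hat\lambda(c_j-c_k),\qquad \hat\tau_b:=B\Big\{3\sqrt{\varepsilon\,E_nq_b^2}+10\kappa\varepsilon\Big\}.$$

**Combining the levels:** Start at zero. For $b=1,2^{-1},\dots,2^{-J},0$ in turn, move to the nearest point of the interval $[\hat T_b-\hat\tau_b,\hat T_b+\hat\tau_b]$. Call the final point $\tilde T_{jk}$. This step is a variant of the methods of Lepski (1990) and Goldenshluger and Nemirovski (1997).

**The selector:** As in estimation by pairwise tests (Birgé (2006)), choose the rule whose worst comparison is least unfavorable:

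$$\hat\jmath\in\arg\min_j\ \max_k\ \tilde T_{kj}.\tag{3}$$

When $f$ is unknown, the only tuning inputs are $B$ and $m$.

## 4 Regret theory

### 4.1 The cost of selection

Define

$$\psi(R,\varepsilon):=\varepsilon^{2r/(2r+1)}+\min\big\{R^{1/2}\varepsilon^{r/(2r+1)},\ R^{1/4}\varepsilon^{1/2}\big\}.$$

**Theorem 1** *Suppose that A0–A2 hold, that either (P) or (S) holds, and that $m+1\ge r$. Then, with probability at least $1-2/n$,*

$$R_{\hat\jmath}\le R_*+C\,\psi(R_*,\varepsilon).$$

**Proof.** Appendix. ■

There are three regimes.

| Regret of the best candidate | Cost of selection |
|---|---|
| $R_*\le\varepsilon^{2r/(2r+1)}$ | $\varepsilon^{2r/(2r+1)}$ |
| $\varepsilon^{2r/(2r+1)}\le R_*\le\varepsilon^{2/(2r+1)}$ | $R_*^{1/2}\varepsilon^{r/(2r+1)}$ |
| $R_*\ge\varepsilon^{2/(2r+1)}$ | $R_*^{1/4}\varepsilon^{1/2}$ |

For $r>1$, smoothing improves the rate in the first two. In the third, the rules can disagree on a band wider than any useful bandwidth. The next result shows that none of the three can be improved.

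**Theorem 2** *Fix $d\ge1$, $s>1$, $t\ge0$, $\Lambda\ge8$, $B\ge2$ and $c=1/2$, with $f$ either known or unknown. Let $R\in[0,1]$, and let $(\varepsilon',\alpha)$ be either $(n^{-1}\log M,\ 1/3)$ or $(\varepsilon,\ n^{-1/2}/5)$.*

*There are $M$ rules and a family of laws, each satisfying A0–A2, (P) and $R_*\le R$, with the following property. For every selector $\check\jmath$, some law in the family gives*

$$R_{\check\jmath}\ge R_*+\psi(R,\varepsilon')/C$$

*with probability at least $\alpha$. When $R=0$, the same bound holds for every procedure that returns a rule treating a share of at most $c$, whether or not that rule is on the list.*

**Proof.** Appendix. ■

The second choice of $(\varepsilon',\alpha)$ shows that Theorem 1 is sharp at its confidence level for every $M$, once $n>100$. The first shows that it is also sharp in expectation when $M\ge n$.

The lower bound is itself a covariate choice problem. Rule $j$ is a means test whose cutoff is adjusted by the $j$th of $M$ binary covariates. When $f$ is unknown and $t+1<s$, the hard laws have effects that are exactly linear in $W$. Thus no amount of smoothness in the effect can make up for a rough unknown density. If that density is merely bounded, the rate $\varepsilon^{2/3}$ cannot be improved.

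### 4.2 Combining two rules

A planner who may leave the list can sometimes avoid the dependence on $R_*$. Suppose that $d=1$, that the law of $X$ is known, and that

$$\partial_w\beta(w,v)\le-a\,f(w|v)\quad\text{for all }(w,v),\text{ with }a>0\text{ known}.\tag{4}$$

Let $g_j(v):=E[p_j(X)|V=v]$. Replace $p_j$ by the rule $1\{F(W|V)\le g_j(V)\}$, where $F$ is the conditional c.d.f. of $W$. Compute $\tilde T_{jk}$ for these new rules with $c_j=Ep_j$, and let $\Delta_{jk}^2:=E(g_j-g_k)^2$. Then proceed as follows.

1. Let $j_1$ minimize $\max_k\{\tilde T_{kj}-a\Delta_{jk}^2/64\}$ over $j$.
2. Let $j_2$ maximize $\Delta_{j_1k}$ among those $k$ with $\tilde T_{j_1k}\le a\Delta_{j_1k}^2/32$.
3. Use the rule $\hat p:=1\{F(W|V)\le(g_{j_1}(V)+g_{j_2}(V))/2\}$.

The use of midpoints is borrowed from least-squares aggregation (Audibert (2007), Mendelson (2019)).

**Theorem 3** *Suppose that $d=1$, that the law of $X$ is known, that A0, A1 and (4) hold, and that $m+1\ge s$. For any rules $p_1,\dots,p_M$, the rule $\hat p$ treats a share of at most $\max_jEp_j$. With probability at least $1-2/n$,*

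$$\rho(\hat p)\ge\max_j\rho(p_j)-C\,\varepsilon^{2s/(2s+1)}.$$

**Proof.** Appendix. ■

None of the candidates needs to be close to first-best here. The laws used for Theorem 2 with known $f$ satisfy (4) with $a=1/8$, so the rate is optimal. Note that $\hat p$ may require $W$ and the covariates of two candidates, and the theorem does not charge for measuring them.

## 5 Choosing Covariates

### 5.1 Cross-validation

With known assignment probabilities, the leave-one-out criterion of BD (section 6.1) ranks specifications by $n^{-1}\sum_iZ_i\,\hat p_{-i}(X_i)$. Here $\hat p_{-i}$ is the rule fitted without observation $i$. This criterion does not benefit from smoothness.

Let $W$ and $V$ be independent and uniform on $[-1/2,1/2]$, and let $\pi=c=1/2$. Let $Y$ be binary with

$$\Pr(Y=1|X,D)=\tfrac14+D\beta(X),\qquad\beta(X)=\tfrac14(1-W-\vartheta V).\tag{5}$$

The narrow specification regresses $Z$ on $(1,W)$ and the wide one regresses it on $(1,W,V)$. Each treats the half of the population with the larger fitted values.

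**Theorem 4** *In model (5), let $\vartheta=hn^{-1/3}$ for a fixed $h>0$. The wide rule has regret $O_p(n^{-1})$. With probability tending to one, the narrow rule has regret $h^2n^{-2/3}/96$. Leave-one-out cross-validation selects the narrow rule with probability tending to*

$$\Phi\big(-h^{3/2}/(24\sqrt6)\big).$$

**Proof.** Appendix. ■

For small $h$ the choice is close to a coin toss, although the $t$-statistic on $V$ is of order $n^{1/6}$. By contrast, suppose that we fit both rules on half of the sample and apply (3) with $m=1$ to the other half. Theorem 1 then gives regret $O_p((\log n/n)^{4/5})$, and larger $m$ brings the exponent arbitrarily close to one.

### 5.2 Feasible rules

Suppose that the planner has $N$ observations and at most polynomially many specifications, differing in covariates, bandwidths or learning methods. Set aside $n=\lceil N/\log N\rceil$ observations to fix thresholds as in (S), and another $n$ to apply (3). Fit the scores on the rest. Let $\bar R_N:=\min_jER_j$ be the expected regret of the best specification, fitted in this way.

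**Corollary 1** *Suppose that A0–A2 hold and $m+1\ge r$. If $\bar R_N\,(N/\log^2N)^{2r/(2r+1)}\to\infty$, then*
$$ER_{\hat\jmath}\le(1+o(1))\,\bar R_N.$$

For example, let $t\ge s-1$. The usual regret rate for an $s$-smooth effect in $k$ continuous covariates is $N^{-2s/(2s+k)}$. This meets the condition of the corollary for every $k\ge2$. The cube-root loss in Theorem 4 exceeds that rate exactly when $s>k$, which is the range of smoothness that BD assume.

Theorem 1 also applies to a net of an infinite class. Let $d=1$ and $\pi=c=1/2$, and let $W$ be uniform on $[0,1]$ and independent of $V$, whose law is known. Let $\mathcal G$ be a class of functions of $V$ with values in $[1/4,3/4]$ and mean $1/2$. Consider all laws with this design that satisfy A0–A2, with $\Lambda\ge8$ and $B\ge2$, and whose first-best rule is $1\{W\le g(V)\}$ for some $g\in\mathcal G$. Let $\mathcal R_n(\mathcal G)$ be the minimax expected regret over these laws, among procedures that respect the budget.

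**Corollary 2** *In this setting:*

*(i) Suppose that the log covering numbers of $\mathcal G$ at radius $u$, in $L_2$ and in the supremum norm, are both of order $u^{-\varrho}$ for some $\varrho>0$. Then*
$$\mathcal R_n(\mathcal G)\asymp n^{-2/(2+1/s+\varrho)}.$$

*(ii) Let $V$ be uniform on $[0,1]^K$. Let $\mathcal G$ consist of all such functions that depend on at most $k$ coordinates and are $\nu$-smooth with constant one. For fixed $k\ge1$ and $\nu>0$, uniformly over $\max\{2,k\}\le K\le e^n$,*
$$\mathcal R_n(\mathcal G)\asymp n^{-2/(2+1/s+k/\nu)}+\Big(\frac{\log K}{n}\Big)^{2s/(2s+1)}.$$

The exponent in part (i) connects three results that are usually derived separately. As $s\downarrow1$, it becomes the exponent for boundary estimation in Mammen and Tsybakov (1999). With $\varrho=k/s$, it is the plug-in exponent of Audibert and Tsybakov (2007) in $k+1$ dimensions. As $\varrho\downarrow0$, it becomes that of Horowitz's squared error.

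In part (ii), all $K$ covariates may affect the size of the treatment effect in an arbitrary way. Only the decision of whom to treat is assumed to depend on few of them.

## 6 Conclusion

Under conditions A0–A2, we have found the minimax cost of choosing among budget-constrained treatment rules. When the best candidate is nearly optimal, this cost is that of a one-dimensional nonparametric problem. Cross-validated welfare fails to attain it whenever $r>1$.

Several questions remain. Our bounds concern rates, and the constants in $\hat\tau_b$ are conservative. The planner must name the covariates $W$, and the constants grow with their number. The lower bound for rough densities uses a covariate in which nothing is smooth, so faster rates may be possible when the effect is smooth in every covariate. We have not studied confidence intervals after selection, which BD also leave open.

## 7 Appendix

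### 7.1 Proofs of the upper bounds

Fix a pair $(j,k)$ and write

$$q=p_j-p_k,\quad \mu=E|q|,\quad Q=E[|q||\beta-\gamma|],\quad\sigma_b^2=Eq_b^2,\quad e=\sqrt{\mu\varepsilon}+\varepsilon.$$

Expectations treat the rules and $\hat\lambda$ as fixed. From (2),

$$T_{jk}=E[q(\beta-\gamma)]+\gamma(c_j-c_k),\qquad Q\le R_j+R_k.$$

We also have $|\gamma|\le B$, $|\hat\lambda|\le B$ and $Q\le2B\mu$.

Let $A_b$ denote averaging in $w$ over cubes of side $b$. Expanding in Legendre polynomials shows that the kernel of $\Pi_b$ on a cube is bounded by $(m+1)^{2d}b^{-d}$. Hence

$$|q_b|\le\kappa A_b|q|\le\kappa.\tag{6}$$

**Lemma 1** *Under A1 and A2, $\sigma_0^2\le\mu\le C\sqrt Q$, and $\sigma_b^2\le CQ/b$ for $b>0$.*

**Proof.** Fix $v$. We first show that, for every dyadic cube $I$ of side $b$ and every $u>0$,

$$\mathrm{Leb}\{w\in I:|\beta(w,v)-\gamma|\le u\}\le Cub^{d-1}.\tag{7}$$

This is immediate for $u>1/\Lambda$, so let $u\le1/\Lambda$. Since $s>1$, there is a dyadic $b_0$ such that each partial derivative of $\beta$ varies by at most $1/(2\Lambda\sqrt d)$ on cubes of side $b_0$.

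Suppose that $b\le b_0$ and that the set in (7) is nonempty. By A2, some partial derivative has constant sign and absolute value at least $1/(2\Lambda\sqrt d)$ throughout $I$. Each segment parallel to that axis meets the set in length at most $4\Lambda\sqrt d\,u$, and Fubini's theorem gives (7). A larger cube is a union of at most $b_0^{-d}$ cubes of side $b_0$, so (7) holds in general.

Since $|q|\le1$, (7) implies
$$\int_I|q|\le Cub^{d-1}+u^{-1}\int_I|q||\beta-\gamma|.$$
Minimizing over $u$ gives $(\int_I|q|)^2\le Cb^{d-1}\int_I|q||\beta-\gamma|$. Sum over cubes, integrate over $v$ and use the bounds on $f$ to obtain
$$E(A_b|q|)^2\le CQ/b.$$
The bound on $\sigma_b^2$ follows from (6). Taking $b=1$ gives $\mu^2\le CQ$. Finally, $q^2\le|q|$ gives $\sigma_0^2\le\mu$. ■

**Lemma 2** *Under A1 with $m+1\ge r$, for every $b>0$ and every real $\lambda$,*

$$|E[(q_b-q)(\beta-\lambda)]|\le C\big\{b^r\mu+b^{r-1}(Q+|\lambda-\gamma|\mu)\big\}.$$

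*If $f$ is known, the left side is at most $Cb^s\mu$.*

**Proof.** If $f$ is known, self-adjointness of $\Pi_b$ shows that the expectation equals $E[q(\Pi_b\beta-\beta)]$. Taylor's theorem gives $|\Pi_b\beta-\beta|\le Cb^s$.

If $f$ is unknown, put $\phi=(\beta-\gamma)f$. The expectation equals

$$E_V\int q\,\{(\Pi_b\phi-\phi)+(\gamma-\lambda)(\Pi_bf-f)\}\,dw.\tag{8}$$

On a cube $I$, write $\beta-\gamma=P_1+O(b^r)$ and $f=P_2+O(b^{r-1})$. Here $P_1$ and $P_2$ are Taylor polynomials about a corner of $I$, with bounded coefficients, and $P_2=0$ if $r=1$. Then

$$\phi=P_1P_2+O\big(b^r+b^{r-1}\sup_I|\beta-\gamma|\big).$$

Monomials in $P_1P_2$ of degree at least $r$ are $O(b^r)$ on $I$. The others have degree at most $m$, so $\Pi_b$ reproduces them. Moreover, $\Pi_b$ is bounded in the supremum norm on $I$, and $\sup_I|\beta-\gamma|\le|\beta(w,v)-\gamma|+Cb$ for each $w\in I$. Therefore, pointwise,

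$$|\Pi_b\phi-\phi|\le C(b^r+b^{r-1}|\beta-\gamma|),\qquad|\Pi_bf-f|\le Cb^{r-1}.$$

Substitute these bounds in (8) and use $f\ge1/\Lambda$. ■

**Lemma 3** *Under A0 and either (P) or (S), the following hold with probability at least $1-2/n$, for all pairs and all levels:*

*(i) $|(E_n-E)[q_b(Z-\hat\lambda)]|\le\hat\tau_b\le C(\sigma_b\sqrt\varepsilon+\varepsilon)$;*

*(ii) $|\hat\lambda-\gamma|\,\mu\le Q+Ce$;*

*(iii) $|Eq-(c_j-c_k)|\le Ce$.*

**Proof.** If $|H|\le\bar H$, Bernstein's inequality gives

$$|(E_n-E)H|\le\sqrt{2\varepsilon\,EH^2}+\tfrac23\bar H\varepsilon\tag{9}$$

outside an event of probability $2(Mn)^{-3}$. Apply (9) to $q_bZ$, $q_b$ and $q_b^2$ at each of the $J+2$ levels, and to $|q|$ and $|q|(Z-\gamma)$. Over all unordered pairs, the failure probability is at most $(3J+8)/(Mn^3)\le1/n$.

Let $\hat\sigma_b^2=E_nq_b^2$. The bound for $q_b^2$ implies
$$\hat\sigma_b\le\sigma_b+\kappa\sqrt\varepsilon,\qquad\sigma_b\le\hat\sigma_b+3\kappa\sqrt\varepsilon.$$
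The left side of (i) is at most $2B(\sigma_b\sqrt{2\varepsilon}+\frac23\kappa\varepsilon)$. Both inequalities in (i) follow.

For (ii), we have
$$|\hat\lambda-\gamma|\,E_n|q|=\big|E_n[|q|(Z-\gamma)]\big|\le Q+Ce.$$
Combine this with $E_n|q|\ge\mu-Ce$ and $|\hat\lambda-\gamma|\le2B$.

Under (P), the left side of (iii) is zero. Under (S), the threshold rules for a given score are totally ordered. For each score, fix $n+1$ of them with population shares $0,1/n,\dots,1$, the first and last being constant. Each $p_j$ lies between two such grid rules, $\underline p_j\le p_j\le\overline p_j$, whose shares differ by at most $2/n$.

Apply (9), in the sample used to set thresholds, to the difference of every two grid rules. The failure probability is at most $M^2(n+1)^2(Mn)^{-3}\le1/n$. On the remaining event, $\overline p_j-\underline p_j$ has sample mean at most $C\varepsilon$. Also, the sample and population means of $\underline p_j-\underline p_k$ differ by at most $Ce$, because $E|\underline p_j-\underline p_k|\le\mu+4/n$. The mean of $q$ in that sample is $c_j-c_k$, so (iii) follows. ■

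**Lemma 4** *Suppose that, at every level $b$, the interval $[\hat T_b-\hat\tau_b,\hat T_b+\hat\tau_b]$ contains a point within $\omega_b$ of $T_{jk}$, where $\omega_b$ is nondecreasing in $b$. Then*
$$|\tilde T_{jk}-T_{jk}|\le\min_b(2\hat\tau_b+\omega_b).$$

**Proof.** After the step at level $b$, the current point lies in that level's interval, so its error is at most $2\hat\tau_b+\omega_b$. Consider a later level $b'<b$, whose interval contains a point $y$ with $|y-T_{jk}|\le\omega_{b'}\le\omega_b$. The new point lies between the old point and $y$. Its error therefore obeys the same bound. ■

**Theorem 1:**

**Proof.** Work on the event of Lemma 3. Put
$$x=R_j+R_k,\qquad b_*=\varepsilon^{1/(2r+1)},\qquad\delta=b_*^r.$$

**Step 1.** Direct calculation gives

$$\hat T_b-T_{jk}=(E_n-E)[q_b(Z-\hat\lambda)]+E[(q_b-q)(\beta-\hat\lambda)]+(\gamma-\hat\lambda)\{Eq-(c_j-c_k)\}.\tag{10}$$

The first term is at most $\hat\tau_b$ in absolute value. The second vanishes at $b=0$. For $b>0$, Lemmas 2 and 3(ii) bound it by $C\{b^r\mu+b^{r-1}(Q+e)\}$.

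If $\mu\le\varepsilon$, the third term is at most $C\varepsilon$ by Lemma 3(iii). If $\mu>\varepsilon$, parts (ii) and (iii) of that lemma bound it by

$$C(Q+e)\,e/\mu\le C\big(Q\sqrt{\varepsilon/\mu}+\varepsilon\big)\le C\big(\sqrt{Q\varepsilon}+\varepsilon\big),$$

where we used $Q\le2B\mu$.

The sum of the bounds for the second and third terms is nondecreasing in $b$. Lemma 4 therefore gives, at every level,

$$|\tilde T_{jk}-T_{jk}|\le C\Big[\sigma_b\sqrt\varepsilon+\sqrt{Q\varepsilon}+\varepsilon+1\{b>0\}\big\{b^r\mu+b^{r-1}(Q+e)\big\}\Big].\tag{11}$$

**Step 2.** We show that

$$|\tilde T_{jk}-T_{jk}|\le C\psi(x,\varepsilon).\tag{12}$$

Recall that $Q\le x\le C$, that $\mu\le C\sqrt x$ by Lemma 1, and that $\varepsilon=b_*\delta^2\le\delta^2$.

If $x>b_*^2$, the minimum in $\psi$ equals $x^{1/4}\sqrt\varepsilon$. Taking $b=0$ in (11) gives (12).

If $x\le b_*^2$, the minimum equals $\delta\sqrt x$. Take the level $b\in(b_*/2,b_*]$. By Lemma 1, each of $\sigma_b\sqrt\varepsilon$, $\sqrt{Q\varepsilon}$, $b^r\mu$ and $b^{r-1}Q$ is at most $C\delta\sqrt x$. Since $r\ge1$, we also have

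$$b^{r-1}\sqrt{\mu\varepsilon}\le Cx^{1/4}b_*^{2r-1/2}\le Cx^{1/4}\delta^{3/2}\le C(\delta\sqrt x+\delta^2).$$

This proves (12).

**Step 3.** Let $j^*$ attain $R_*$, and put $u_k=R_k-R_*\ge0$. The function $\psi(\cdot,\varepsilon)$ is nonnegative and concave, hence subadditive. It also satisfies $\psi(u,\varepsilon)\le\delta^2+\delta\sqrt u$. By (12), the errors in $\tilde T_{kj^*}$ and $\tilde T_{j^*k}$ are therefore at most

$$C\psi(2R_*+u_k,\varepsilon)\le u_k/2+C'\psi(R_*,\varepsilon).$$

Since $T_{kj^*}=-u_k$, it follows that $\max_k\tilde T_{kj^*}\le C'\psi(R_*,\varepsilon)$. By (3),

$$u_{\hat\jmath}/2-C'\psi(R_*,\varepsilon)\le\tilde T_{j^*\hat\jmath}\le\max_k\tilde T_{k\hat\jmath}\le\max_k\tilde T_{kj^*}\le C'\psi(R_*,\varepsilon).$$

Thus $u_{\hat\jmath}\le4C'\psi(R_*,\varepsilon)$. ■

**Theorem 3:**

**Proof.** Since $\beta$ decreases in $w$, replacing $p_j$ by its cutoff rule preserves its share and does not lower its welfare. Write $\rho_j$ for the welfare of the cutoff rule. The share treated by $\hat p$ is the average of two of the shares.

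A cutoff $g$ has welfare $E\int_0^{g(V)}\beta(F^{-1}(u|V),V)\,du$. By (4), the integrand has derivative at most $-a$ in $u$. Hence, with $\Delta'=\Delta_{j_1j_2}$,

$$\rho(\hat p)\ge\tfrac12(\rho_{j_1}+\rho_{j_2})+a\Delta'^2/8.\tag{13}$$

For two cutoff rules, $\int|q|\,dw\le\Lambda|g_j(v)-g_k(v)|$. Also $\int(A_b|q|)^2dw\le b^{-1}(\int|q|\,dw)^2$. It follows that $\mu\le\Delta_{jk}$ and $\sigma_b^2\le C\Delta_{jk}^2/b$.

With $T_{jk}=\rho_j-\rho_k$, identity (10) holds without its last term. Its second term is at most $Cb^s\mu$ by Lemma 2. Put $\delta=\varepsilon^{s/(2s+1)}$. Lemmas 3(i) and 4, at a level $b\asymp\varepsilon^{1/(2s+1)}$, give

$$|\tilde T_{jk}-T_{jk}|\le C(\delta\Delta_{jk}+\delta^2)\le a\Delta_{jk}^2/64+C\delta^2\tag{14}$$

for all pairs, with probability at least $1-2/n$.

Let $j^*$ maximize $\rho_j$, and put $\Delta=\Delta_{j^*j_1}$. By (14), the criterion defining $j_1$ is at most $C\delta^2$ at $j^*$, and hence also at $j_1$. A second use of (14) gives

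$$\rho_{j^*}-\rho_{j_1}\le a\Delta^2/32+C\delta^2.$$

Next, $\tilde T_{j_1j^*}\le a\Delta^2/64+C\delta^2$. So either $j^*$ is eligible in the definition of $j_2$, or $\Delta^2\le C\delta^2$. In both cases $\Delta^2\le\Delta'^2+C\delta^2$.

Finally, the eligibility of $j_2$ and (14) give $\rho_{j_1}-\rho_{j_2}\le3a\Delta'^2/64+C\delta^2$. Substituting these bounds in (13),

$$\rho(\hat p)\ge\rho_{j^*}+a\Delta'^2\big(\tfrac18-\tfrac3{128}-\tfrac1{32}\big)-C\delta^2\ge\rho_{j^*}-C\delta^2.\quad■$$

### 7.2 Proof of the lower bound

We use three standard facts about testing (Tsybakov (2009), chapter 2). Suppose that $M$ laws have pairwise Kullback–Leibler divergences at most $\mathsf K$. Then the largest error probability of any test among them is at least:

- $1-(\mathsf K+\log2)/\log M$, by Fano's inequality;
- $\frac12(1-\sqrt{\mathsf K/2})$, by Pinsker's inequality;
- $\frac14e^{-\mathsf K}$, by the Bretagnolle–Huber inequality.

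The first two show that this probability exceeds $0.35$ for every $M\ge2$, provided that $\mathsf K$ is a sufficiently small multiple of $\log M$.

**Theorem 2:**

**Proof. Step 1 (a family with uniform design).** Let $\pi=1/2$, and let $Y$ be binary with $\Pr(Y=1|X,D)=\frac14+D\beta(X)$. Let $W$ be uniform and independent of $V$.

Take a function $g_0(V)$ with values in $[1/4,3/4]$ and mean $1/2$. Take mean-zero functions $\zeta_1(V),\dots,\zeta_M(V)$ bounded by $\theta$. Let $b\le1/2$ and $\theta\le\eta b^r$, for a small constant $\eta$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and zero outside $[-1,1]$. With $u=W_1-g_0(V)$, let $P_j$ be the law with

$$\beta=\tfrac14-\tfrac14\{u-\zeta_j(V)\chi(u/b)\}.\tag{15}$$

For small $\eta$, we have $\partial_u\beta\le-1/8$. Thus $\gamma=1/4$, and the first-best rule is $p_j^*=1\{u\le\zeta_j\}$. The perturbation is $r$-smooth with constant $C\theta b^{-r}\le C\eta$. So A0–A2 hold when $r=s$.

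Any two of these laws have success probabilities in $[1/4,3/4]$. These probabilities differ by at most $\theta/2$, and only on a set of probability at most $2b$. Hence, for samples of size $n$,

$$\mathsf K\le Cn\theta^2b.\tag{16}$$

For any rule $p$, let $L_j(p)=E[|u-\zeta_j|\,|p-p_j^*|]$, computed under the uniform design. Between the cutoffs $\zeta_j$ and $\zeta_k$, the two integrands sum to at least $\min\{|u-\zeta_j|,|u-\zeta_k|\}$. Integrating gives

$$L_j(p)+L_k(p)\ge\tfrac14E(\zeta_j-\zeta_k)^2.\tag{17}$$

By (1), a rule that respects the budget has regret at least $L_j(p)/8$ under $P_j$.

**Step 2 (the list).** Let $V=(e_1,\dots,e_M,U)$, where the $e_j$ are independent fair signs and $U$ is independently uniform on $[0,1]$. Take $g_0=1/2$ and $\zeta_j=\theta e_j$, with

$$b=\tfrac12\max\{\varepsilon'^{1/(2r+1)},\sqrt R\},\qquad\theta=\eta'\sqrt{\varepsilon'/b},\qquad\theta'=\theta+\sqrt R/8.$$

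Since $\varepsilon'\le(2b)^{2r+1}$, a small enough constant $\eta'$ ensures that $\theta\le\eta b^r$ and $\theta'\le b/2$.

The candidates are $p_k=1\{u\le\theta'e_k\}$, and each treats exactly half of the population. Under $P_j$,

$$R_k=\tfrac18E(\theta'e_k-\theta e_j)^2.\tag{18}$$

Thus $R_j\le R$, and every other candidate is worse by $\theta\theta'/4$. Considering the two cases in the definition of $b$ shows that $\theta\theta'\ge\psi(R,\varepsilon')/C$.

By (16), $\mathsf K\le C\eta'^2n\varepsilon'$. If $\varepsilon'=n^{-1}\log M$, or if $M\ge n$, this is a small multiple of $\log M$. Every test then errs with probability above $0.35$ under some $P_j$. Otherwise we may arrange that $\mathsf K\le\frac12\log n$, and some error probability is at least $n^{-1/2}/4$. A selector is a test, so this proves the first claim when $r=s$.

Now let $R=0$, so that $R_*=0$ and $\theta^2\ge\psi(0,\varepsilon')/C$. By (17), any rule satisfies $L_j(p)<\theta^2/4$ for at most one $j$. A procedure that returns a rule thus defines a test. Whenever this test errs, the regret is at least $\theta^2/32$. This proves the second claim when $r=s$.

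**Step 3 (rough unknown density).** It remains to treat $r=t+1<s$. The laws (15) are then not smooth enough. We reproduce them as mixtures of admissible laws, using hidden signs as in Robins et al. (2009).

Divide the range of $U$ into $N$ equal intervals. On the two halves of the $i$th interval, let $\xi(U)$ equal $\xi_i$ and $-\xi_i$, where $\xi_i\in\{-1,1\}$. Define

$$\phi_j(u)=\frac{2\theta e_j\{1-\chi(u/b)\}}{u-\theta e_j},$$

which is taken to be zero on $|u|\le b/2$. Let $P_{j,\xi}$ be the law under which $X$ has density $1+\xi\phi_j$ relative to the design of Step 2, and

$$\beta=\tfrac14-\tfrac18(2+\xi)(u-\theta e_j).$$

The $i$th derivative of $\phi_j$ is bounded by $C\theta b^{-1-i}$. So $\phi_j$ is $t$-smooth with constant $C\theta b^{-1-t}\le C\eta$, and $|\phi_j|\le1/2$. The effect is linear in $W$, with slope at most $-1/8$. Hence A0–A2 hold.

Because $\xi$ is balanced, the density integrates to one and each candidate still treats half of the population. The first-best rule is still $p_j^*$. Formula (18) is unchanged, since $\phi_j$ vanishes on $|u|\le b/2$. Any rule that respects the budget has regret at least $L_j(p)/16$.

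Now draw the $\xi_i$ as independent fair signs. At any fixed covariate value, $1+\xi\phi_j$ averages to one, and $(1+\xi\phi_j)\beta$ averages to

$$\tfrac14-\tfrac18(2+\phi_j)(u-\theta e_j)=\tfrac14-\tfrac14\{u-\theta e_j\chi(u/b)\}.$$

This is (15). The density of one observation is linear in these two quantities, so its average is the density of $P_j$.

On samples whose values of $U$ fall in distinct intervals, the relevant signs are independent. There, the mixture of the laws $P_{j,\xi}^n$ has the same density as $P_j^n$. The remaining samples have probability at most $n^2/N$ under both laws. The two laws are therefore within $n^2/N$ in total variation.

For large $N$, the testing bounds of Step 2 hold for the mixtures with probability at least $\alpha$. They consequently hold for some pair $(j,\xi)$, and both claims follow as before. ■

### 7.3 Proofs for section 5

**Theorem 4:**

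**Proof.** Let $p_u=1\{W+uV\le0\}$, which treats half of the population. For $|u|\le1$ and large $n$, its regret is
$$\tfrac18(u-\vartheta)^2EV^2=(u-\vartheta)^2/96.$$

With probability tending to one, every fitted coefficient on $W$ is negative, including those from the leave-one-out fits. The narrow rule is then $p_0$. The wide rule is $p_{\hat\vartheta}$, where $\hat\vartheta$ is the ratio of the fitted coefficients on $V$ and $W$. The data are bounded and the population Gram matrix is nonsingular, so

$$\hat\vartheta-\vartheta=O_p(n^{-1/2}),\qquad\max_i|\hat\vartheta_{-i}-\hat\vartheta|=O_p(n^{-1}).$$

This gives the two regrets.

Put $S(u)=\sum_iZ_i\{p_u(X_i)-p_0(X_i)\}$. Two rules $p_u$ and $p_{u'}$ differ at $X_i$ only if $-W_i/V_i$ lies between $u$ and $u'$. This ratio has density $1/4$ on $[-1,1]$. By a union bound, the largest number of sample ratios in a subinterval of length $1/n$ is $O_p(\log n)$. Therefore $n$ times the wide criterion minus $n$ times the narrow criterion equals

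$$S(\hat\vartheta)+O_p(\log n).$$

For fixed $L$, consider the functions $Z(p_u-p_\vartheta)$ with $|u-\vartheta|\le Ln^{-1/2}$. They form a VC-subgraph class of bounded index. Their means are $O(n^{-1})$, and they have an envelope with second moment $O(n^{-1/2})$. For such a class, the expected supremum of the centered sum is at most $C\sqrt n$ times the $L_2$ norm of the envelope (van der Vaart and Wellner (1996), theorems 2.6.7 and 2.14.1). Hence

$$S(\hat\vartheta)-S(\vartheta)=O_p(n^{1/4}).$$

Finally, $ES(\vartheta)=h^2n^{1/3}/96$. The rules $p_\vartheta$ and $p_0$ disagree with probability $\vartheta/4$. On that set, $E[Z^2|X]=1+2\beta(X)\to3/2$. The Lindeberg theorem gives

$$n^{-1/3}S(\vartheta)\xrightarrow{d}N\big(h^2/96,\ 3h/8\big).$$

The narrow rule is selected when the difference of the criteria is negative, and the stated limit follows. ■

**Corollary 1:**

**Proof.** Regrets are bounded, and $\psi$ is increasing and concave in its first argument. Theorem 1 and Jensen's inequality therefore give

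$$ER_{\hat\jmath}\le\bar R_N+C\psi(\bar R_N,\varepsilon)+C/n.$$

Here $\varepsilon=O(\log^2N/N)$. The assumed growth condition makes the last two terms $o(\bar R_N)$. ■

**Corollary 2:**

**Proof. Upper bounds.** Let $g^*$ be the first-best cutoff. Then $\beta(g^*(v),v)=\gamma$ for almost every $v$, and $\beta$ is Lipschitz in $w$. So the rule with cutoff $g\in\mathcal G$ has regret at most $CE(g-g^*)^2$.

Apply Theorem 1, with $r=s$, to an $L_2$ net of $\mathcal G$ of radius $\delta$ and size $M$. The expected regret is at most

$$C\delta^2+C\{\log(Mn)/n\}^{2s/(2s+1)}.$$

This bound is trivial if $\varepsilon>1$. In (i), we have $\log M\le C\delta^{-\varrho}$, and we take $\delta=n^{-1/(2+1/s+\varrho)}$. In (ii), the classical entropy bound for Hölder balls gives $\log M\le C\delta^{-k/\nu}+k\log K$. We take the same $\delta$, with $\varrho=k/\nu$.

**Lower bounds.** For (i), we use the pigeonhole argument of Yang and Barron (1999). There are $\exp(\delta^{-\varrho}/C)$ members of $\mathcal G$ that are $\delta$-separated in $L_2$. Cover $\mathcal G$ by supremum-norm balls of radius $L\delta$. If the constant $L$ is large enough, one ball contains at least $\exp(\delta^{-\varrho}/(2C))$ of these members.

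Take one of them as $g_0$, and let the $\zeta_j$ be their differences from $g_0$. Use the laws (15) with $\theta=2L\delta$ and $b=(\theta/\eta)^{1/s}$. By (16), $\mathsf K\le Cn\delta^{2+1/s}$. This is a small multiple of $\delta^{-\varrho}$ when $\delta$ is a small multiple of $n^{-1/(2+1/s+\varrho)}$. The testing bound and (17) then give expected regret at least $\delta^2/C$.

In (ii), first fix $k$ coordinates. The resulting class has entropy of order $u^{-k/\nu}$ in both norms, the lower estimate coming from the usual packing by mean-zero bumps. Part (i) then gives the first term.

For the second term, take $g_0=1/2$ and $\zeta_j=\theta(2V_j-1)$ for $j\le K$, with
$$b=\tfrac12(\log K/n)^{1/(2s+1)},\qquad\theta=\eta b^s.$$
For small $\eta$, each $g_0+\zeta_j$ belongs to $\mathcal G$, and (16) makes $\mathsf K$ a small multiple of $\log K$. Since $E(\zeta_j-\zeta_l)^2=2\theta^2/3$ for $j\ne l$, the testing bound and (17) give expected regret at least $\theta^2/C$. ■
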